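\documentclass[journal,draftcls,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Assumption}{Assumption}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newtheorem{Theorem}{Theorem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Xb}{\overline{\mathcal{X}}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\F}{\mathcal{F}}

\begin{document}
\title{A Short Proof of the Fluid Approximation Error Bound for Relative Value Functions of Quadratic Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, a short proof is given of the theorem of Zhang, Cui, Lau and Liu that the relative value function $V$ of a controlled random walk and its fluid value function $J$ differ by $\mathcal{O}(\|x\|\sqrt{\|x\|\log\log\|x\|})$. As in their work, the action space is compact, the holding cost is a norm, the disturbances are i.i.d.\ with finite mean, and $J$ is a classical solution of the Hamilton-Jacobi-Bellman equation with optimal trajectories. As in their proof, $V$ is bounded below and grows at most quadratically. They leave the action constraints unspecified. We allow constraints that act only when a queue is nearly empty and that permit such a queue to be refilled. The proof compares the two systems directly, with no rescaling and no limit theorem. It gives the stronger estimate $-C(1+\|x\|)\le V(x)-J(x)\le C(1+\|x\|)^{3/2}$.
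\end{abstract}

\section{Introduction}
Many control problems in queueing and wireless networks are average cost Markov decision processes. Their optimal policies are determined by the \emph{relative value function} $V$, which can seldom be computed. A common substitute is the \emph{fluid value function} $J$, the optimal total cost of the deterministic system obtained by averaging out the noise. The usefulness of this substitute depends on the size of $V-J$.

For queueing networks, Meyn \cite{Meyn97,CTCN} related the two functions to leading order, and B\"auerle \cite{B02} showed that the fluid problem bounds the stochastic problem from below. Maglaras \cite{Mag} and B\"auerle \cite{B00} obtained asymptotically optimal policies by \emph{tracking} a fluid solution. Finer estimates have been studied for bandwidth-sharing networks \cite{APZ}, for a tandem queue \cite{GHR}, and for twice differentiable $J$ \cite{Chen}. Zhang, Cui, Lau and Liu \cite[Theorem 1]{ZCLL} compare an original discrete time system (ODTS), with nonlinear dependence on the control, to its virtual continuous time system (VCTS). Their bound is
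\begin{equation}\label{source}
|V(x)-J(x)|=\mathcal{O}\Big(\|x\|\sqrt{\|x\|\log\log\|x\|}\Big),\qquad \|x\|\to\infty .
\end{equation}
Their proof is the only one known to us. It uses three scaling identities, an iterated logarithm rate for the fluid limit, and two results on approximating and tracking trajectories \cite[Lemma 10.6.6, Proposition 10.5.3]{CTCN}. A proof of (\ref{source}) has two difficulties to meet.
\begin{itemize}
\item \textbf{Challenge due to the Infinite Horizon:} An error is incurred at every epoch, so the comparison must end after $\mathcal{O}(\|x\|)$ epochs with a controlled terminal term. One lemma on real sequences achieves this for both signs of $V-J$.
\item \textbf{Challenge due to the Noise and the Boundary:} The ODTS must follow a fluid path that may run along the boundary, where some actions are infeasible. We draw random actions with the required mean velocity, and pause to refill a queue whenever one is low. A single martingale then bounds both the noise and the number of pauses.
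\end{itemize}

In this paper, we prove (\ref{source}) in a stronger form, without the logarithm. The expected trajectory of the optimal chain is a fluid path, which bounds $J-V$. Tracking the optimal fluid path bounds $V-J$. The only outside tools are Jensen's inequality, Doob's $L^2$ inequality and a separating hyperplane.

We use the model of \cite{ZCLL} and its definition of $J$, and make two conditions explicit. First, $V$ is bounded below and of at most quadratic growth, as in the proof in \cite{ZCLL}. We also derive these two bounds when $V$ is locally bounded and has the usual first-passage representation. Second, each coordinate is either unrestricted or a queue, and action constraints satisfy a refilling condition. This covers unconstrained systems and the constraint in the application of \cite{ZCLL}. Remark \ref{rem:hyp} shows that (\ref{source}) is false without some conditions of these two kinds. The perturbation expansion \cite[Theorem 2]{ZCLL} is a separate statement about $J$ alone and is not treated here.

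\section{System Model and Problem Formulation}
In this section, we describe the two systems and their value functions. We then check the condition on constraints for interference networks.

\subsection{Original Discrete Time System}
Stack the $K$ sub-system states of \cite{ZCLL} into one vector in a Borel set $\X\subseteq\mathbb{R}^d$. The dynamics and the cost are
\begin{equation}\label{dyn}
X_{t+1}=X_t+f(u_t)\Delta+z_t\Delta,\qquad c(x,u)=\ell(x)+g(u).
\end{equation}
The epoch duration $\Delta>0$ is fixed, the action space $\U$ is compact, and $f$ and $g$ are continuous. The coupling parameters are absorbed into $f$ and need not be small. The holding cost $\ell$ is any norm (in \cite{ZCLL} it is a weighted $\mathcal{L}_1$ norm), and $\|\cdot\|$ denotes the Euclidean norm. The disturbances $z_t$ are i.i.d.\ with finite mean $\overline z$, and $u_t$ is chosen before $z_t$ is seen.

The \emph{velocity} of an action is $F(u)=f(u)+\overline z$. A \emph{mixture} is a random choice among finitely many actions. The mean velocities of mixtures form the compact convex set $\F=\operatorname{conv}F(\U)$. The virtual state space $\Xb$ is the closed convex hull of $\X$. Each state has a set of \emph{feasible} actions, which keep the system in $\X$.

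\begin{Assumption}[State Space and Feasible Actions]\label{A1}
There is a possibly empty set $I$ of coordinates, called queues, such that $\Xb=\{y:y_i\ge0\text{ for }i\in I\}$. For some $b>0$, the set of low queues $S(x)=\{i\in I:x_i<b\}$ has the following properties.
\begin{itemize}
\item If $S(x)$ is empty, every action is feasible at $x$.
\item For each nonempty $S\subseteq I$ there is a \emph{refill}. This is a mixture of actions that are feasible whenever $S(x)=S$, whose mean velocity $v^S$ satisfies $v^S_i\ge0$ for all $i\in I$ and $v^S_i>0$ for some $i\in S$.
\end{itemize}
\end{Assumption}
An unconstrained system on $\mathbb{R}^d$ or on a full lattice is the case $I=\emptyset$.

\subsection{Relative Value Function and Fluid Value Function}
Write $P_uV(x)=\E\,V(x+f(u)\Delta+z_0\Delta)$.

\begin{Assumption}[Relative Value Function]\label{A2}
A constant $\theta$ and a measurable function $V:\X\to\mathbb{R}$ solve the Bellman equation
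\begin{equation}\label{bell}
\theta\Delta+V(x)=\min_{u\text{ feasible at }x}\big[c(x,u)\Delta+P_uV(x)\big],
\end{equation}
and a measurable policy $\Omega^*$ attains the minimum. Moreover,
\begin{equation}\label{growth}
\inf_{x\in\X}V(x)>-\infty,\qquad \sup_{x\in\X}\frac{V(x)}{1+\|x\|^2}<\infty .
\end{equation}
\end{Assumption}

The VCTS is $\dot y=F(u)$ on $\Xb$. Its running cost is $c-c^\infty$, where the constant $c^\infty$ is the steady state cost. In \cite[Lemma 2]{ZCLL}, $J$ is defined through the Hamilton-Jacobi-Bellman equation, which we read on $\Xb$. We need only the following part of that definition.

\begin{Assumption}[Fluid Value Function]\label{A3}
The function $J\in\mathcal{C}^1(\Xb)$ satisfies
\begin{equation}\label{hjb}
c(y,u)-c^\infty+\nabla J(y)\cdot F(u)\ge0,\qquad y\in\Xb,\ u\in\U .
\end{equation}
From every $x\in\X$ there is an \emph{optimal trajectory} of the VCTS, along which equality holds in (\ref{hjb}) and $J$ tends to $0$.
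\end{Assumption}

\begin{Remark}[Comparison with the Hypotheses of \cite{ZCLL}]\label{rem:hyp}
Assumption \ref{A1} and condition (\ref{growth}) are not in the printed statement of \cite[Theorem 1]{ZCLL}. That paper leaves the constraints to the application, and uses the two halves of (\ref{growth}) at steps $(r)$ and $(u)$ of its proof. To see that some such conditions are needed, take $\X=\mathbb{Z}$, $\Delta=1$, $f(u)=u$, $z_t=0$, $c(x,u)=|x|$ and $\theta=c^\infty=0$.
\begin{itemize}
\item If $\U=\{0,\pm1,\pm2\}$ and the actions $\pm2$ are never feasible in the ODTS, then $V(x)=|x|(|x|+1)/2$, whereas $J(x)=x^2/4$.
\item If $\U=\{0,\pm1\}$ with no constraints, then $J(x)=x^2/2$, but (\ref{bell}) has the spurious solution $-|x|(|x|-1)/2$. This solution satisfies the transversality condition of \cite[Lemma 1]{ZCLL}, because stable trajectories are bounded.
\end{itemize}
\end{Remark}

\subsection{Application Example -- Interference Networks}
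In the $K$-pair network of \cite{ZCLL}, every coordinate is a queue and $F_k(u)=\lambda_k-R_k(u)$. Here $\lambda_k>0$ is an arrival rate and $R_k(u)$ is the service rate under the power allocation $u$. An action is feasible if $R_k(u)\Delta\le x_k$ for all $k$. Take real-valued queue lengths, and let $\U$ be compact, as the general model requires, and contain the zero allocation. Then Assumption \ref{A1} holds with $b=1+\Delta\max_{k,u}R_k(u)$. The refill is to switch off all transmitters, which gives $v^S=(\lambda_1,\dots,\lambda_K)$.

\section{Error Bound between the VCTS and the ODTS}
In this section, we first state the error bound and then the four lemmas from which it follows. Finally, we derive (\ref{growth}) from the first-passage representation of $V$. The letter $C$ denotes constants that may change from line to line, but do not depend on the initial state, the path or the horizon.

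\subsection{Main Result}
\begin{Theorem}[Error of the Fluid Approximation]\label{main}
For the system (\ref{dyn}) under Assumptions \ref{A1}--\ref{A3},
\begin{equation}\label{result}
-C(1+\|x\|)\le V(x)-J(x)\le C(1+\|x\|)^{3/2},\qquad x\in\X .
\end{equation}
In particular, (\ref{source}) holds.\footnote{Here $\mathcal{O}$ denotes an upper bound. A later footnote of \cite{ZCLL} gives the symbol a two-sided meaning, which (\ref{result}) rules out for (\ref{source}).}
\end{Theorem}
\begin{proof}
See Appendix E.
\end{proof}

\begin{Remark}[Interpretation of Theorem \ref{main}]
The iterated logarithm in (\ref{source}) is the price of controlling the noise along each sample path. Value functions are expectations, so a second moment estimate suffices. The disturbance is not assumed to have finite variance, since this follows from the Bellman equation in the course of the proof.
\end{Remark}

\subsection{Fluid Paths and One-Step Inequalities}
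Multiplying $f$, $z_t$, $c$, $\theta$ and $c^\infty$ by $\Delta$ reduces the problem to $\Delta=1$ without changing $V$ or $J$. We assume $\Delta=1$ from now on, and put
\[
M=1+\max_{u}\ell(F(u))+\max_u|g(u)-\theta|+\max_u|g(u)-c^\infty| .
\]

\begin{Definition}[Fluid Path]
A \emph{fluid path} is a sequence $y_0,y_1,\dots$ in $\Xb$ whose increments lie in $\F$. An \emph{optimal fluid path} is an optimal trajectory sampled at integer times. It is a fluid path because $\F$ is compact and convex.
\end{Definition}

The control cost enters the rest of the proof only through $M$.

\begin{Lemma}[One-Step Inequalities]\label{L1}
Equation (\ref{bell}) and Assumption \ref{A3} imply
\begin{align}
V(x)-P_uV(x)&\le\ell(x)+M &&\text{for every feasible }u,\label{Vle}\\
V(x)-P_uV(x)&\ge\ell(x)-M &&\text{for }u=\Omega^*(x),\label{Vge}\\
J(y_t)-J(y_{t+1})&\le\ell(y_t)+M &&\text{on every fluid path},\label{Jle}\\
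J(y_t)-J(y_{t+1})&\ge\ell(y_t)-M &&\text{on every optimal fluid path}.\label{Jge}
\end{align}
\end{Lemma}
\begin{proof}
See Appendix A.
\end{proof}

\begin{Lemma}[Growth of the Fluid Value Function]\label{L2}
Under Assumptions \ref{A1} and \ref{A3}, $J$ is bounded below on the union of the optimal fluid paths, $\F$ contains a ball $\{v:\ell(v)\le\rho\}$ with $\rho>0$, and $J\le C(1+\ell^2)$ on $\Xb$.
\end{Lemma}
\begin{proof}
See Appendix B.
\end{proof}

\subsection{Stopping Rule and Tracking Policy}
The next lemma chooses the horizon for both halves of (\ref{result}).

\begin{Lemma}[Stopping Rule]\label{L3}
Let $a>0$, and let $(h_t)$ and $(l_t)$ be nonnegative sequences with $h_t-h_{t+1}\ge l_t-M$ for all $t\ge0$. Then there is an integer $N$ with
\[
0\le N\le4\sqrt{ah_0}\qquad\text{and}\qquad a\,l_N^2\le h_N+4aM^2 .
\]
\end{Lemma}
\begin{proof}
See Appendix C.
\end{proof}

\begin{Lemma}[Tracking Policy]\label{L4}
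Suppose that Assumption \ref{A1} holds and $\E\|z_0\|^2<\infty$. For every fluid path $y_0,\dots,y_N$ with $y_0\in\X$, there is a feasible, randomized, history-dependent policy under which $X_0=y_0$ and
\[
\E\,\ell(X_t-y_t)^2\le CN,\qquad 0\le t\le N .
\]
\end{Lemma}
\begin{proof}
See Appendix D.
\end{proof}

\begin{Remark}[Origin of the Ingredients]
Fluid lower bounds obtained by taking expectations are familiar for networks \cite{B02,CTCN}. So are tracking policies, randomized implementations of fluid controls, and safety stocks \cite{Mag,B00,CTCN}. The count of refills in Appendix D adapts the classical bound on a Skorokhod regulator by the running maximum of the noise. Appendix C takes the square root of a Lyapunov function, a standard device in finite-time stability \cite{BB}. The contribution here is to combine these ideas into a direct proof of (\ref{result}).
\end{Remark}

\subsection{Growth of the Relative Value Function}
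The relative value function is commonly identified with an optimal first-passage cost (see, e.g., \cite{Chen}, where the target is a single state). The next lemma, in which the target is a ball, shows that (\ref{growth}) then need not be assumed. It is not used in the proof of Theorem \ref{main}.

\begin{Lemma}[Sufficient Condition for (\ref{growth})]\label{L5}
Let Assumptions \ref{A1}--\ref{A3} hold, except for (\ref{growth}). Suppose that $V$ is bounded on bounded sets and that, for all large $R$,
\begin{equation}\label{ssp}
V(x)=\inf\E\Big[\sum_{t<\tau}\big(c(X_t,u_t)-\theta\big)+V(X_\tau)\Big],\qquad \tau=\min\{t\ge0:\ell(X_t)\le R\},
\end{equation}
where the infimum is over feasible, randomized, history-dependent policies with $X_0=x$ and $\tau<\infty$ almost surely. Then (\ref{growth}) holds.
\end{Lemma}
\begin{proof}
See Appendix F.
\end{proof}

\section{Summary}
In this paper, we have proved the error bound of \cite{ZCLL}, without its iterated logarithm, under Assumptions \ref{A1}--\ref{A3}. Both value functions satisfy the same pair of one-step inequalities. Taking expectations turns a policy into a fluid path, randomizing turns a fluid path into a policy, and one stopping rule ends both comparisons in linear time.

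\section*{Appendix A: Proof of Lemma \ref{L1}}
Inequalities (\ref{Vle}) and (\ref{Vge}) follow from (\ref{bell}) and $|g-\theta|\le M$. Let $G=\max_u|g(u)-c^\infty|$. Taking convex combinations in (\ref{hjb}) gives $-\nabla J(y)\cdot v\le\ell(y)+G$ for all $v\in\F$. Along an optimal trajectory, $-\frac{\mathrm d}{\mathrm ds}J(y(s))\ge\ell(y(s))-G$. Integrate the first inequality along the segment from $y_t$ to $y_{t+1}$, and the second over $[t,t+1]$. In each case $\ell$ stays within $\max_u\ell(F(u))$ of $\ell(y_t)$, which gives (\ref{Jle}) and (\ref{Jge}).

\section*{Appendix B: Proof of Lemma \ref{L2}}
Let $B=\{y\in\Xb:\ell(y)\le2M\}$, a compact set. By (\ref{Jge}), $J$ drops by more than $M$ at each step that an optimal fluid path takes from outside $B$. Since $J(y_t)\to0$, every tail of the path visits $B$, and so $J(y_t)\ge\min_BJ$ for all $t$.

Suppose that $0$ is not interior to $\F$. Then some $w\ne0$ satisfies $w\cdot v\ge0$ for all $v\in\F$. Every $x\in\X$ starts a fluid path that visits $B$, so $w\cdot x\le\max_{y\in B}w\cdot y$. This bound extends from $\X$ to its closed convex hull $\Xb$. Hence $w_i=0$ for $i\notin I$ and $w_i\le0$ for $i\in I$. For $S=\{i:w_i<0\}$ we get $w\cdot v^S<0$, a contradiction.

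Thus $\F$ contains a ball $\{\ell\le\rho\}$. For $0\ne y\in\Xb$ and $N=\lceil\ell(y)/\rho\rceil$, the points $(1-t/N)y$, $0\le t\le N$, form a fluid path. Summing (\ref{Jle}) along it gives $J(y)\le J(0)+N(\ell(y)+M)\le C(1+\ell(y)^2)$.

\section*{Appendix C: Proof of Lemma \ref{L3}}
If $a\,l_t^2>h_t+4aM^2$, then $l_t>2M$ and $l_t>\sqrt{h_t/a}$. Hence $h_t-h_{t+1}\ge l_t/2>0$, and
\[
\sqrt{h_t}-\sqrt{h_{t+1}}\ge\frac{h_t-h_{t+1}}{2\sqrt{h_t}}\ge\frac1{4\sqrt a}.
\]
This can happen for all of $t=0,\dots,n-1$ only if $n\le4\sqrt{ah_0}$.

\section*{Appendix D: Proof of Lemma \ref{L4}}
We may assume $N\ge1$. At epoch $t<N$, if no queue is low, let $v_t$ be the first increment of the fluid path that has not yet been used. Otherwise refill, with $v_t=v^{S(X_t)}$. In either case, draw $u_t$ from a feasible mixture with mean velocity $v_t$. Then
\[
e_t=X_t-y_0-\sum_{s<t}v_s
\]
is a martingale with $e_0=0$, and its increments $F(u_t)-v_t+z_t-\overline z$ have bounded second moments. By Doob's inequality, $D=\max_{t\le N}\|e_t\|$ satisfies $\E D^2\le4\,\E\|e_N\|^2\le CN$.

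Let $p_t$ be the number of refills before epoch $t$, and let $q_t$ be the sum of their mean velocities. Then
\begin{equation}\label{decomp}
X_t=y_{t-p_t}+q_t+e_t .
\end{equation}
Charge each refill to a queue $i\in S$ with $v^S_i>0$. There are finitely many sets $S$, so these numbers $v_i^S$ are at least some fixed $\delta>0$. At the $n$-th refill charged to $i$, the $i$-th coordinate of (\ref{decomp}) gives $b>(n-1)\delta-D$. Therefore $p_N\le d\,(1+(b+D)/\delta)$, and
\[
\ell(X_t-y_t)\le2Mp_t+\ell(e_t)\le C(1+D).
\]
Squaring and taking expectations proves the lemma.

\section*{Appendix E: Proof of Theorem \ref{main}}
Adding constants to $V$ and $J$ preserves (\ref{Vle})--(\ref{Jge}) and changes only $C$ in (\ref{result}). By (\ref{growth}) and Lemma \ref{L2}, we may therefore assume that $V\ge0$, that $J\ge0$ on optimal fluid paths, and that both functions are at most $A(1+\ell^2)$ for a constant $A>0$. Fix $x\in\X$. We apply Lemma \ref{L3} twice with $a=2A$, once with $h_0=V(x)$ and once with $h_0=J(x)$. Each time it gives $N$ such that
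\begin{equation}\label{stop}
N\le C(1+\|x\|),\qquad 2A\,l_N^2\le h_N+C .
\end{equation}

First, we prove the lower bound. Run $\Omega^*$ from $x$, and put $m_t=\E X_t$, $h_t=\E V(X_t)$ and $l_t=\ell(m_t)$. Since $m_t\in\Xb$ and $m_{t+1}-m_t=\E F(u_t)\in\F$, the sequence $(m_t)$ is a fluid path. By (\ref{Vge}) and Jensen's inequality, each $h_t$ is finite and
\begin{equation}\label{mean}
h_t-h_{t+1}\ge\E\,\ell(X_t)-M\ge l_t-M .
\end{equation}
Choose $N$ as in (\ref{stop}). Subtracting (\ref{mean}) from (\ref{Jle}) and summing over $t<N$, we obtain
\[
J(x)-V(x)\le2MN+J(m_N)-h_N\le2MN+A(1+l_N^2)-h_N\le C(1+\|x\|).
\]

Second, we show that $z_0$ has finite variance. We have $l_t\ge\ell(x)-tM$, so summing (\ref{mean}) over $t<n$ gives $V(x)\ge n(\ell(x)-nM)$. With $n=\lfloor\ell(x)/(2M)\rfloor$, this yields $V(x)\ge\ell(x)^2/(8M)$ at every state with $\ell(x)\ge2M$. Since $\E V(X_1)=h_1$ is finite, so is $\E\,\ell(X_1)^2$, and hence so is $\E\|z_0\|^2$.

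Finally, we prove the upper bound. Let $(y_t)$ be an optimal fluid path from $x$, and now put $h_t=J(y_t)$ and $l_t=\ell(y_t)$. By (\ref{Jge}), we can again choose $N$ as in (\ref{stop}). Run the policy of Lemma \ref{L4} along $y_0,\dots,y_N$. Then (\ref{Vle}) and $V\le A(1+\ell^2)$ give
\begin{align}
\E V(X_t)-\E V(X_{t+1})&\le\E\,\ell(X_t)+M\le l_t+M+C\sqrt N,\qquad t<N,\label{track}\\
\E V(X_N)&\le A(1+2l_N^2+CN)\le h_N+C(1+N).\notag
\end{align}
Subtracting (\ref{Jge}) from (\ref{track}) and summing over $t<N$, we obtain
\[
V(x)-J(x)\le N\big(2M+C\sqrt N\big)+\E V(X_N)-h_N\le C(1+\|x\|)^{3/2}.
\]

\section*{Appendix F: Proof of Lemma \ref{L5}}
For $R\ge M$ the summands in (\ref{ssp}) are nonnegative, so $V$ is bounded below. Inequality (\ref{mean}) and the second step of Appendix E use only this half of (\ref{growth}). Hence $z_0$ has finite variance and Lemma \ref{L4} applies.

From a state $x$ with $\ell(x)>R$, play one \emph{round}: track the path $(1-t/N)x$ for $N=\lceil\ell(x)/\rho\rceil$ epochs. The mixtures can be chosen measurably in $x$: decrease $\rho$ so that $\{\ell\le\rho\}$ lies in a fixed simplex in $\F$, and use barycentric coordinates. By Lemma \ref{L4}, if $R$ is large enough,
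\[
\E\sum_{t<N}\big(\ell(X_t)+M\big)\le C\ell(x)^2,\qquad \E\,\ell(X_N)^2\le C\ell(x)\le\tfrac12\ell(x)^2 .
\]
Repeat until a round ends in $\{\ell\le R\}$. Let $Z_k$ be the value of $\ell^2$ at the start of round $k\ge0$, with $Z_k=0$ if that round is not played. Then $\E\sum_kZ_k\le2\ell(x)^2$. Every round played has $Z_k>R^2$, so $\tau<\infty$ almost surely. Now (\ref{ssp}) gives $V(x)\le2C\ell(x)^2+\sup_{\ell\le R}V$, which is the other half of (\ref{growth}).

\end{document}
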